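\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\MDL}{MDL}
\newcommand{\const}{\mathrm{const}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pb}{\mathbf{P}}

\newtheorem{theorem}{Theorem}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\textbf{Proof of Theorem #1:}}{\hfill\qedsymbol\end{trivlist}}

\title{On the Shortest Grammar and Its Links\\
with Excess Entropy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{D06} argued that, for infinitely many text lengths, the
  expected vocabulary length of the shortest grammar plus the expected
  length of the longest repeat is at least the finite-order excess
  entropy divided by a logarithmic factor. His derivation uses a
  universal code, an unproved conjecture, and an incompressibility
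  assumption. We prove the same inequality without any of these, for
  every stationary distribution over a finite alphabet. The proof takes
  about a page and quotes only the source coding inequality. Its idea is
  to compare the grammar length with block entropy divided by $\log n$.
  Both are sublinear in the text length $n$, so no code has to attain
  the entropy rate. In particular, Hilberg's law with exponent
  $0<\mu<1$ implies that the expected vocabulary length is at least
  $\const\cdot n^{\mu}/\log n$ for infinitely many $n$.
  \\
  \textbf{Keywords:} shortest grammar, excess entropy, Hilberg's law,
  Guiraud's law
\end{abstract}

\section{Introduction}
\label{SecIntro}

\citet{H90} suggested that the entropy of $n$ consecutive letters of a
human text grows like $\sqrt{n}$. With constant and linear terms
allowed, this suggestion is called Hilberg's law,
\begin{align}
  \label{Hilberg}
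  H(n)\approx h_0+h_\mu n^\mu+hn,\qquad h_\mu>0,\quad \mu\approx 1/2.
\end{align}
An older observation, Guiraud's law \citep{G54}, is that the number of
different words grows as a power of the text length. \citet{D06}
connected the two laws by modeling words as the nonterminals of the
shortest grammar for the text.

His main result closes section 4 of that article. Let $L_0[n]$ be the
expected total length of the non-initial productions of the shortest
grammar for a text of length $n$. Let $L^{>1}[n]$ be the expected
length of the longest repeat, and let $E(n)=2H(n)-H(2n)$. The result
says that, with certain constants $c_1,d_1,d_4$,
\begin{align}
  \label{Old}
  \bigl(L_0[2n]+L^{>1}[2n]+d_1\bigr)\bigl(d_4+c_1\log 2n\bigr)\ge E(n)
\end{align}
for infinitely many $n$. Under Hilberg's law it yields
\begin{align}
  \label{OldHilberg}
  L_0[n]+L^{>1}[n]\ge \const\cdot n^\mu/\log n
\end{align}
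for infinitely many $n$. The derivation is conditional. Besides the
universality theorem of \citet{KY00}, it uses a conjectured two-sided
estimate for the length of their code, and it assumes that the length
of the shortest grammar is at least a fixed fraction of the text length.

Later work avoided the conjecture by changing the object of study.
\citet{D07,D11a} proved analogues of (\ref{OldHilberg}) for grammars
that minimize the length of a suitable encoding rather than the number
of symbols. The resulting codes must be shown to be universal. This was
first done by way of \citet{NS98}. The simplest version known to us
\citep{D22a} uses a bound for ranked probabilities, an average over
shifted parsings, and a general universality criterion. Other variants
replace the grammar with a count of substrings \citep{D18,D22b}. For the
shortest grammar itself, counting pairs of adjacent symbols gives at
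least $\const\cdot\sqrt{n/\log n}$ nonterminals when the entropy rate
$h$ is positive \citep{D07,D11b}. This covers (\ref{OldHilberg}) for
$h>0$ and $\mu\le 1/2$, but we know of no earlier unconditional proof
of (\ref{Old}).

In this article we keep the original grammar and do without universal
coding. For every stationary distribution over a finite alphabet, we
show that
\begin{align}
  \label{New}
  \bigl(L_0[2n]+L^{>1}[2n]\bigr)\log_2 n\ge E(n)
\end{align}
for infinitely many $n$. This implies (\ref{Old}).

The simplification has one source. If $A(n)\ge B(n)$ and the ratios
$A(n)/n$ and $B(n)/n$ have the same finite limit, then
$2A(n)-A(2n)\ge 2B(n)-B(2n)$ infinitely often. The earlier
grammar-based proofs take $A$ to be a code length and $B$ to be $H$.
Equality of the limits is then exactly the universality of the code. We
take $A$ to be the expected grammar length and $B(n)=H(n)/\log_2 n$.
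Then both limits are zero, and nothing has to be translated back from
codes to grammars.

The article is arranged as follows:
\begin{itemize}
\item Section \ref{SecEntropy} fixes the probabilistic notation.
\item Section \ref{SecGrammars} defines the shortest grammar and bounds
  its length from above.
\item Section \ref{SecMain} states two more elementary bounds and the
  main theorem.
\item Section \ref{SecGuiraud} derives (\ref{OldHilberg}) and some
  related bounds.
\item Appendix \ref{SecProofs} contains the proofs of all theorems.
  Appendix \ref{SecConstants} compares the constants of (\ref{Old}) and
  (\ref{New}).
\end{itemize}

\section{Block entropy and excess entropy}
\label{SecEntropy}

Let $\V$ be a finite alphabet of $D$ letters and let $\V^+$ be the set
of nonempty strings over $\V$. We write $\len v$ for the length of a
string $v$. From now on, $\log$ is the binary logarithm.

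A stationary distribution is a function $\Pb:\V^+\to[0,1]$ such that
\begin{align}
  \label{Stationary}
  \sum_{a\in\V}\Pb(a)=1,\qquad
  \sum_{a\in\V}\Pb(av)=\Pb(v)=\sum_{a\in\V}\Pb(va).
\end{align}
For a function $F$ on strings, square brackets denote its expectation,
\begin{align*}
  F[n]:=\sum_{v\in\V^n}\Pb(v)F(v).
\end{align*}
Block entropy and finite-order excess entropy are
\begin{align*}
  H(n):=-\sum_{v\in\V^n}\Pb(v)\log\Pb(v),\qquad E(n):=2H(n)-H(2n).
\end{align*}

The only result we quote is the source coding inequality
\citep[Theorem 5.3.1]{CT91}. Suppose that the strings $v\in\V^n$ are
given distinct codewords of lengths $\ell(v)$ over an alphabet of at
most $q$ letters, $q\ge 2$, and that no codeword is a prefix of another.
Then
\begin{align}
  \label{Shannon}
  H(n)\le \ell[n]\log q.
\end{align}

\section{The shortest grammar and its vocabulary}
\label{SecGrammars}

An admissible grammar \citep{KY00} is a set of rules
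\begin{align*}
  G=\{b_0\mapsto g_0,\ b_1\mapsto g_1,\ \dots,\ b_r\mapsto g_r\},
\end{align*}
where each production $g_i$ is a nonempty string over
$\V\cup\{b_{i+1},\dots,b_r\}$. Repeated substitution turns any string of
letters and nonterminals $b_i$ into a string of letters, called its
expansion. We call $G$ a grammar for $v$ if $b_0$ expands into $v$. The
length of $G$ is $\sum_{i\ge 0}\len g_i$. The rules with $i\ge 1$ form
its vocabulary.

For each $v\in\V^+$, fix any grammar for $v$ of minimal length and call
it the shortest grammar. Our results hold for every such choice. For
this grammar, put
\begin{align*}
  L(v):=\sum_{i\ge 0}\len g_i,\qquad
  L_0(v):=\sum_{i\ge 1}\len g_i,\qquad
  R(v):=r.
\end{align*}
The first two quantities are written $L^m$ and $L_0^m$ by \citet{D06}.
Let $L^{>1}(v)$ be the greatest length of a string that occurs in $v$ at
least twice, or zero if there is none.

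The one-rule grammar shows that $L(v)\le\len v$. For long strings, much
more is true.

\begin{theorem}
  \label{ThSmall}
  Let $M(n):=\max_{v\in\V^n}L(v)$. For every integer $k\ge 1$,
  \begin{align}
    \label{Block}
    M(n)\le n/k+k+kD^k.
  \end{align}
  Hence $M(n)/n\to 0$. (Proof in appendix \ref{SecProofs}.)
\end{theorem}

Sublinearity is well known \citep{KY00}, and the block construction
behind it is that of \citet{NS98}. It shows that the assumption
$\len v\le\const\cdot L(v)$, made in the original derivation of
(\ref{Old}), fails for all sufficiently long strings. Our proof relies
on this very sublinearity.

\section{The vocabulary and excess entropy}
\label{SecMain}

We need two more facts. The first is that a symbol of the grammar
carries at most $\log n$ bits. It comes from the standard device of
listing a grammar symbol by symbol, cf.\ \citet{KY00} and \citet{D07}.

\begin{theorem}
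  \label{ThCount}
  For any stationary distribution and all sufficiently large $n$,
  \begin{align}
    H(n)\le L[n]\log n.
  \end{align}
  (Proof in appendix \ref{SecProofs}.)
\end{theorem}

The second is that cutting a text in two costs little more than an
extra copy of the vocabulary. Define
\begin{align}
  \label{DefW}
  W(v):=L_0(v)+\min\bigl\{L_0(v),L^{>1}(v)\bigr\}.
\end{align}

\begin{theorem}
  \label{ThCut}
  For all $v,u\in\V^+$,
  \begin{align}
    \label{Cut}
    L(v)+L(u)-L(vu)\le W(vu).
  \end{align}
  (Proof in appendix \ref{SecProofs}.)
\end{theorem}

With $L_0+L^{>1}$ in place of $W$, this inequality and the cutting
argument are due to \citet[Theorem 3]{D06}. The minimum in (\ref{DefW})
results from expanding only one path of the derivation tree, a familiar
step in grammar-based compression.

We can now state the main theorem. It has a free function $f$, which
adds nothing to the length of the proof.

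\begin{theorem}
  \label{ThMain}
  Let $\Pb$ be a stationary distribution over a finite alphabet, and
  let $0\le f(n)\le H(n)$ for all sufficiently large $n$. Then
  \begin{align}
    \label{Main}
    W[2n]\log n\ge 2f(n)-f(2n)+\frac{f(2n)}{\log 2n}
  \end{align}
  for infinitely many $n$ in each sequence $m,2m,4m,\dots$, where
  $m\ge 1$. (Proof in appendix \ref{SecProofs}.)
\end{theorem}

For $f=H$, the right-hand side of (\ref{Main}) is at least $E(n)$. Since
$W\le L_0+L^{>1}$, we obtain (\ref{New}) and therefore (\ref{Old}).
Since also $W\le 2L_0$, the longest repeat can be dropped at the price
of a factor of two:
\begin{align}
  2L_0[2n]\log n\ge E(n)\qquad\text{for infinitely many } n.
\end{align}

\section{Hilberg's law and vocabulary growth}
\label{SecGuiraud}

Of Hilberg's law (\ref{Hilberg}) we need only the lower bound
$H(n)\ge an^\mu$ for large $n$. It holds whether the entropy rate is
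zero or positive. It also follows from the alternative formulation
$E(n)\ge an^\mu$, because $E(n)\le H(n)$.

To count nonterminals rather than their total length, \citet{D11a}
assumed the finite-energy condition of \citet{S97}: there are constants
$K$ and $0<c<1$ such that
\begin{align}
  \label{Energy}
  \Pb(vu)\le Kc^{\len u}\,\Pb(v)\qquad\text{for all } v,u\in\V^+.
\end{align}
The same condition serves this purpose for the shortest grammar.

\begin{theorem}
  \label{ThGrowth}
  Let $\Pb$ be a stationary distribution over a finite alphabet, and
  let $a>0$ and $0<\mu<1$.
  \begin{enumerate}
  \item[(i)] If $H(n)\ge an^\mu$ for all large $n$, then
    $W[n]\ge a(2^{1-\mu}-1)\,n^\mu/\log n$ for infinitely many $n$.
  \item[(ii)] If $H(n)\ge an$ for all large $n$, then
    $W[n]\ge an/\log^2 n$ for infinitely many $n$.
  \item[(iii)] If (\ref{Energy}) holds, then there is $a'>0$ such that
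    $R[n]\ge a'n/\log^3 n$ for infinitely many $n$.
  \end{enumerate}
  (Proof in appendix \ref{SecProofs}.)
\end{theorem}

Part (i) gives (\ref{OldHilberg}). With half the constant, it gives the
same bound for $L_0[n]$ alone. The remaining step to Guiraud's law is
the supposition that the number of orthographic word types is
proportional to $L_0$. That step is empirical in \citet{D06}, and we make
no claim about it.

Parts (ii) and (iii) apply even to fair coin tossing, for which
$E(n)=0$. So a large vocabulary of the shortest grammar is not in itself
evidence of long memory. \citet{D11b} drew this conclusion from the
square-root bound recalled in section \ref{SecIntro}. We now see that,
along a subsequence of text lengths, the expected vocabulary of coin
tosses is nearly linear.

\section{Conclusions}

The lower bound for the vocabulary of the shortest grammar follows from
three elementary facts. The grammar has sublinear length, each of its
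symbols carries at most $\log n$ bits, and it can be cut at the cost of
at most two copies of its vocabulary. Neither a universal code nor the
entropy rate enters the argument. The conjecture of \citet{D06} is not
needed, and we leave it undecided.

As in the original result, our vocabulary bounds concern expectations
and hold for infinitely many $n$. We do not claim them for all large $n$
or for individual texts.

\appendix

\section{Proofs}
\label{SecProofs}

The first four proofs make up the whole argument for (\ref{New}).

\begin{proofof}{\ref{ThSmall}}
  Introduce one rule for each of the $D^k$ strings of length $k$. These
  rules have total length $kD^k$. Any $v\in\V^n$ can then be written as
  $\lfloor n/k\rfloor$ nonterminals followed by fewer than $k$ letters.
  This proves (\ref{Block}), so $\limsup_n M(n)/n\le 1/k$ for every $k$.
\end{proofof}

\begin{proofof}{\ref{ThCount}}
  For $v\in\V^n$, write out the productions $g_0g_1\dots g_r$ of the
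  shortest grammar. Attach to each symbol one of three tags: ``ends the
  last production'', ``ends another production'', or ``neither''. The
  tagged string has length $L(v)$. It determines the grammar and hence
  $v$. No such string is a prefix of another, because the first tag
  occurs exactly at the end. Since $r\le M(n)$, these strings use an
  alphabet of at most $3(D+M(n))$ tagged symbols. By Theorem
  \ref{ThSmall}, this number is at most $n$ for large $n$. Apply
  (\ref{Shannon}) with $q=n$.
\end{proofof}

\begin{proofof}{\ref{ThCut}}
  In the shortest grammar for any string $w$, each $b_i$ with $i\ge 1$
  occurs at least twice in the productions. Otherwise we could
  substitute $g_i$ for its occurrence, if there is one, and delete its
  rule, obtaining a shorter grammar. By induction on $i$, each such
  $b_i$ labels at least two nodes of the derivation tree, and neither
  node lies below the other. Therefore
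  \begin{align}
    \label{Repeat}
    \text{each $b_i$ with $i\ge 1$ expands into at most $L^{>1}(w)$ letters.}
  \end{align}

  Now let $w=vu$ and start from the string $g_0$. As long as the border
  between $v$ and $u$ falls strictly inside the expansion of one symbol
  of the current string, replace that symbol by its production. The
  indices of the replaced nonterminals increase. So the process stops at
  a string $xy$, where $x$ expands into $v$ and $y$ into $u$.

  Put $s:=\len xy-\len g_0$. No rule was applied twice, so
  $s\le L_0(w)$. All replacements took place within one symbol of $g_0$,
  and every symbol expands into at least one letter, so
  $s\le L^{>1}(w)$ by (\ref{Repeat}). Adding the rule $b_0\mapsto x$ to
  the vocabulary gives a grammar for $v$, and adding $b_0\mapsto y$
  instead gives a grammar for $u$. Hence
  \begin{align*}
    L(v)+L(u)\le \len g_0+s+2L_0(w)=L(w)+L_0(w)+s\le L(w)+W(w),
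  \end{align*}
  which is (\ref{Cut}).
\end{proofof}

\begin{proofof}{\ref{ThMain}}
  For $n\ge 2$, put
  \begin{align*}
    \delta(n):=\frac1n\left(L[n]-\frac{f(n)}{\log n}\right).
  \end{align*}
  By Theorems \ref{ThCount} and \ref{ThSmall}, we have
  $0\le\delta(n)\le M(n)/n$ for large $n$, and so $\delta(n)\to 0$. A
  nonnegative sequence that tends to zero cannot be eventually strictly
  increasing. Thus $\delta(n)\ge\delta(2n)$ for infinitely many $n$
  among $m,2m,4m,\dots$. For these $n$,
  \begin{align*}
    W[2n]\ \ge\ 2L[n]-L[2n]\ \ge\
    \frac{2f(n)}{\log n}-\frac{f(2n)}{\log 2n}.
  \end{align*}
  The first inequality is (\ref{Cut}) averaged over $v,u\in\V^n$ with
  weights $\Pb(vu)$, using (\ref{Stationary}). The second is
  $2n\delta(n)\ge 2n\delta(2n)$. Multiplying by $\log n=\log 2n-1$ gives
  (\ref{Main}).
\end{proofof}

\begin{proofof}{\ref{ThGrowth}}
  For $f(n)=an^\mu$, the right-hand side of (\ref{Main}) is at least
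  $a(2^{1-\mu}-1)(2n)^\mu$. For $f(n)=an$, it equals $2an/\log 2n$. In
  both cases, bound $\log n$ by $\log 2n$ on the left and rename $2n$ as
  $n$. This proves (i) and (ii).

  For (iii), we use the usual union bound for repeats
  \citep[cf.][]{S97,D11a}. Let $k:=\lceil 3\log n/\log(1/c)\rceil$ and
  fix $0\le i<j\le n-k$. If the substrings of length $k$ starting at
  positions $i+1$ and $j+1$ are equal, then the first $j$ letters of the
  text determine the next $k$, even when the two substrings overlap. By
  (\ref{Energy}), this event has probability at most $Kc^k$. So
  $L^{>1}(v)\ge k$ has probability at most $n^2Kc^k\le K/n$.

  If $L^{>1}(v)<k$, then $L_0(v)\le kR(v)$ by (\ref{Repeat}). In any
  case $L_0(v)\le n$. Therefore
  \begin{align*}
    W[n]\le 2L_0[n]\le 2kR[n]+2K.
  \end{align*}
  Finally, (\ref{Energy}) gives $\Pb(v)\le Kc^{n-1}$ for $v\in\V^n$ and
  $n\ge 2$. So the hypothesis of (ii) holds with $a=\frac12\log(1/c)$.
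  Since $k=O(\log n)$, claim (iii) follows from (ii).
\end{proofof}

\section{The constants of the original inequality}
\label{SecConstants}

Inequality (\ref{New}) gives (\ref{Old}) with $c_1=1$ and $d_1=d_4=0$.
In \citet{D06}, the constants are nonnegative but are not given
numerically, and $c_1$ comes from his Conjecture 4. Here we check that
this conjecture could not have supplied better values. We may assume
$D\ge 2$, since otherwise $E(n)=0$.

The conjecture concerns an injective binary code $\MDL$. It implies
\begin{align*}
  \len\MDL(v)\le L(v)f_1(L(v))+f_2(L(v)),
\end{align*}
where $f_i\ge 0$ and $0\le f_i(n+1)-f_i(n)\le c_i/n$. In particular,
$f_i(n)\le c_i\ln n+O(1)$. Taking $k=\lfloor\log_D(n/\log^3 n)\rfloor$
in (\ref{Block}) gives $M(n)\le(1+o(1))\,n\ln D/\ln n$. So every
$v\in\V^n$ would have a codeword of at most $(c_1\ln D+o(1))\,n$ bits.

By injectivity, some codeword has at least $n\log_2 D-1$ bits. Hence
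$c_1\ge 1/\ln 2$. The second factor in (\ref{Old}) is then at least
$\log_2 n$, whether its logarithm is read as natural or binary. Thus
(\ref{New}) implies (\ref{Old}) for all values of the constants that the
original hypotheses allow.

\end{document}
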